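# A DIRECT PROOF OF THE PRIMAL LOWER-NICE PROPERTY FOR CONVEX COMPOSITE FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Combari, Elhilali Alaoui, Levy, Poliquin and Thibault proved the following in Banach spaces: under Robinson's qualification condition, a lower semicontinuous convex function composed with a mapping having a locally Lipschitz derivative is primal lower-nice, and its proximal and Clarke subgradients coincide. We derive this theorem from one elementary lemma, applied first to the mapping and then to its linearization. The proof uses no multipliers, no chain rule, and no previously established open mapping or stability theorem.

## INTRODUCTION

Primal lower-nice functions were introduced by Poliquin [10] in his work on recovering a function from its subgradients. Recall that $x^*$ is a proximal subgradient of $g$ at a point $x$ where $g$ is finite if, for some $t>0$,

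$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-(t/2)\|x'-x\|^2 \tag{1}$$

for all $x'$ near $x$. For a primal lower-nice function, this inequality holds on a ball of fixed radius, and $t$ need only grow linearly with $\|x^*\|$.

The principal examples are compositions $f\circ F$. Here $F:X\to Y$ is smooth, $f$ is convex, lower semicontinuous and finite at $F(\bar x)$, and Robinson's condition holds:

$$\mathbb R_+(\operatorname{dom}f-F(\bar x))-\nabla F(\bar x)(X)=Y. \tag{R}$$

Poliquin [10] treated finite-dimensional spaces, and partial extensions to Banach spaces were obtained by Levy [8] and by Thibault and Zagrodny [14]. Combari, Elhilali Alaoui, Levy, Poliquin and Thibault [4, Theorem 2.4] settled the case of arbitrary Banach spaces with $\nabla F$ Lipschitz near $\bar x$. For the later theory, where the name "primal lower regular" is used, see [13, Chapter 11] and [7].

Our point of comparison is the proof in [4]. It writes each Clarke subgradient as $\nabla F(x)^*y^*$ and then bounds the multiplier $y^*$. The representation rests on the stability of (R) under perturbations [16], on two theorems of Borwein concerning regularity and tangent cones [2], and on the chain rule of convex analysis in Banach spaces [1]. The bound comes from Ursescu's theorem [15] through an argument by contradiction.

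The proof below replaces all of these ingredients by Lemma 2.1, which needs only Baire's theorem and a geometric series. That lemma turns an approximate solution of $G(u)=y$ into a nearby point where $f\circ G$ is at most slightly larger than $f(y)$. With $G=F$, it shows that Clarke subgradients of $f\circ F$ are subgradients of the convex function obtained by linearizing $F$. With $G$ equal to that linearization, it shows that those subgradients satisfy (1). The definition in [4] also requires proximal subgradients to exist on a dense set. The proof there does not discuss this point, and we verify it with Ekeland's principle and the separation theorem.

The techniques have well-known sources. Lemma 2.1 is a variant of Robinson's stability theorem [12]. Its proof combines the category argument of Robinson [11] and Ursescu [15] with the Lyusternik–Graves iteration [6], and the set $D$ in it is essentially that of [4, Lemma 2.1]. In finite dimensions, Lewis and Wright [9, Section 4] use corrections that control the value of the outer function to compare a composition with its linearization. Lemma 2.2 is one half of the classical tangent cone formula (see [2]), and the density argument is of Brøndsted–Rockafellar type [3]. The simplification offered here is that a single correction lemma, with constants independent of $G$ and of the value $f(y)$, replaces both the chain rule and the multiplier bound.

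## 1. PRELIMINARIES

Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$. Let $g:X\to\mathbb R\cup\{+\infty\}$, and write $\partial_pg(x)$ for its set of proximal subgradients at $x$. We use the definitions of [4], all of which are local.

Suppose that $g$ is finite at $\bar x$ and lower semicontinuous near $\bar x$. It is *primal lower-nice* at $\bar x$ when the following two conditions hold.

(a) There are $\lambda,c,T>0$ such that (1) holds whenever $t\ge T$, $\|x-\bar x\|\le\lambda$, $\|x'-x\|\le\lambda$, $x^*\in\partial_pg(x)$ and $\|x^*\|\le ct$.

(b) For some neighborhood $U$ of $\bar x$, the points $x\in U$ with $\partial_pg(x)\ne\emptyset$ are dense in $U\cap\operatorname{dom}g$.

A vector $d$ belongs to the Clarke tangent cone $T_C(S;z)$ if, for all $z_n\to z$ in $S$ and $t_n\downarrow0$, there are $d_n\to d$ with $z_n+t_nd_n\in S$. It is enough to find $d_n$ for large $n$. For $x\in\operatorname{dom}g$ one sets

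$$g^\uparrow(x;h)=\inf\{r:(h,r)\in T_C(\operatorname{epi}g;(x,g(x)))\},$$

$$\partial_Cg(x)=\{x^*\in X^*:\langle x^*,h\rangle\le g^\uparrow(x;h)\text{ for all }h\in X\}.$$

Both subdifferentials are empty outside $\operatorname{dom}g$. We need one standard consequence of these definitions.

**1.1. Proposition.** *Let $x\in\operatorname{dom}g$, and let $p:X\to\mathbb R$ be continuous and positively homogeneous. If $g(x+h)\ge g(x)+p(h)-o(\|h\|)$ as $h\to0$, then $p\le g^\uparrow(x;\cdot)$. In particular, $\partial_pg(x)\subset\partial_Cg(x)$.*

*Proof.* Let $(h,r)\in T_C(\operatorname{epi}g;(x,g(x)))$ and $t_n\downarrow0$. The constant sequence $(x,g(x))$ yields $(h_n,r_n)\to(h,r)$ with

$$t_nr_n\ge g(x+t_nh_n)-g(x)\ge t_np(h_n)-o(t_n).$$

Hence $r\ge p(h)$. $\square$

The following principle is used only for condition (b).

**1.2. Theorem (Ekeland [5]).** *Let $M$ be a complete metric space and $\varphi:M\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous function, finite at $x_0$, with $\varphi\ge\varphi(x_0)-1$. For each $\varepsilon>0$ there is $x\in\operatorname{dom}\varphi$ such that $d(x,x_0)\le\varepsilon$ and $\varphi\ge\varphi(x)-d(\cdot,x)/\varepsilon$ on $M$.*

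## 2. MAIN RESULT

We begin with the correction lemma.

**2.1. Lemma.** *Let $A:X\to Y$ be a bounded linear operator between Banach spaces. Let $f:Y\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $f(0)=0$ and $\mathbb R_+\operatorname{dom}f-A(X)=Y$. Then there is $s>0$ with the following property.*

*Let $u\in X$, $y\in s\mathbb B_Y$ and $\tau\in[0,1]$. If $G:u+\tau\mathbb B_X\to Y$ is such that $G-A$ is $s$-Lipschitz and $\|G(u)-y\|\le3s\tau$, then there is $w\in X$ with*

$$\|w-u\|\le\tau\qquad\text{and}\qquad f(G(w))\le f(y)+2\tau.$$

*Proof.* Consider the convex set

$$D=\{v-Ah: f(v)\le1,\ \|h\|\le1\}.$$

Every $z\in Y$ has the form $\alpha v-Ah$ with $\alpha\ge0$ and $v\in\operatorname{dom}f$. For all small $\varepsilon>0$ we have $f(\varepsilon\alpha v)\le\varepsilon\alpha f(v)\le1$ and $\|\varepsilon h\|\le1$, so $\varepsilon z\in D$. Thus the closed convex symmetric set $\overline D\cap(-\overline D)$ is absorbing, and by Baire's theorem it is a neighborhood of $0$. Since $f$ is lower semicontinuous, we can choose $s>0$ with

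$$6s\mathbb B_Y\subset\overline D\qquad\text{and}\qquad f\ge-1\ \text{ on }s\mathbb B_Y.$$

Let $u,y,\tau,G$ be as in the statement. We may assume $\tau>0$ and $f(y)<+\infty$, since otherwise $w=u$ will do. Put $\tau_n=2^{-n}\tau$. Starting from $u_1=u$ and $y_1=y$, we construct $u_n$ and $y_n$ so that the error $e_n=G(u_n)-y_n$ satisfies $\|e_n\|\le6s\tau_n$.

This bound holds for $n=1$. If it holds for $n$, then $e_n/\tau_n\in\overline D$, so there are $v_n$ and $h_n$ with

$$f(v_n)\le1,\qquad\|h_n\|\le1,\qquad\|e_n-\tau_n(v_n-Ah_n)\|\le s\tau_n.$$

Set

$$u_{n+1}=u_n+\tau_nh_n,\qquad y_{n+1}=y_n+\tau_n(v_n-y).$$

The point $u_{n+1}$ lies in $u+\tau\mathbb B_X$ because $\sum_{k\ge1}\tau_k=\tau$. Moreover,

$$e_{n+1}=\big[(G-A)(u_{n+1})-(G-A)(u_n)\big]+\big[e_n-\tau_n(v_n-Ah_n)\big]+\tau_ny.$$

Each of the three terms has norm at most $s\tau_n$, so $\|e_{n+1}\|\le3s\tau_n=6s\tau_{n+1}$.

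The sequence $(u_n)$ converges to some $w\in u+\tau\mathbb B_X$, and $y_n=G(u_n)-e_n\to G(w)$. Since $\tau\le1$, the point $y_n$ is a convex combination of $y,v_1,\dots,v_{n-1}$, and

$$f(y_n)\le f(y)+\sum_{k<n}\tau_k\big(f(v_k)-f(y)\big)\le f(y)+2\tau.$$

The lower semicontinuity of $f$ finishes the proof. $\square$

From now on we assume the hypotheses of [4, Theorem 2.4]:

**(H)** *$X$ and $Y$ are Banach spaces; $F:X\to Y$ is differentiable near $\bar x$ with $\nabla F$ Lipschitz there; $f:Y\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite at $F(\bar x)$; and (R) holds.*

After translating in $Y$ and adding a constant to $f$, we may suppose that $F(\bar x)=0$ and $f(0)=0$. Put $g=f\circ F$ and $A=\nabla F(\bar x)$, and take $s$ from Lemma 2.1. Let $K>0$ be a Lipschitz constant for $\nabla F$ on an open ball $U$ centered at $\bar x$, and put $\gamma=K/(6s)$. Shrink $U$ so that

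$$\gamma(\operatorname{diam}U)^2\le1,\qquad \|F(x)\|<s,\qquad\|\nabla F(x)-A\|\le s\quad\text{for all }x\in U. \tag{2}$$

On $U$, the mapping $F-A$ is then $s$-Lipschitz and $g$ is lower semicontinuous. For $x\in U\cap\operatorname{dom}g$, define the convex function

$$m_x(h)=f\big(F(x)+\nabla F(x)h\big)-g(x),\qquad h\in X.$$

**2.2. Lemma.** *Under (H), and with the notation just fixed, $g^\uparrow(x;\cdot)\le m_x$ for every $x\in U\cap\operatorname{dom}g$.*

*Proof.* Suppose that $r=m_x(h)$ is finite. We show that $(h,r)\in T_C(\operatorname{epi}g;(x,g(x)))$. Let $(x_n,r_n)\to(x,g(x))$ in $\operatorname{epi}g$ and $t_n\downarrow0$. Put

$$u_n=x_n+t_nh,\qquad y_n=(1-t_n)F(x_n)+t_n\big(F(x)+\nabla F(x)h\big).$$

Since $\nabla F$ is continuous at $x$,

$$F(u_n)-y_n=\big[F(x_n+t_nh)-F(x_n)-t_n\nabla F(x)h\big]+t_n\big[F(x_n)-F(x)\big]=o(t_n).$$

Also $u_n\to x\in U$ and $\|y_n\|\to\|F(x)\|<s$. For large $n$ we may therefore apply Lemma 2.1 with $G=F$, $u=u_n$, $y=y_n$ and $\tau=\|F(u_n)-y_n\|/(3s)=o(t_n)$. It gives points $w_n=x_n+t_nh+o(t_n)$ with

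$$\begin{aligned}g(w_n)\le f(y_n)+o(t_n)&\le(1-t_n)r_n+t_n\big(g(x)+r\big)+o(t_n)\\&=r_n+t_nr+o(t_n).\end{aligned}$$

This is the required tangency. $\square$

**2.3. Theorem ([4, Theorem 2.4]).** *Under (H), the function $f\circ F$ is primal lower-nice at $\bar x$. Moreover, $\partial_p(f\circ F)(x)=\partial_C(f\circ F)(x)$ for all $x$ in a neighborhood of $\bar x$.*

*Proof.* Let $x\in U\cap\operatorname{dom}g$, and let $x^*\in X^*$ satisfy $x^*\le m_x$. Given $x'\in U$, apply Lemma 2.1 with

$$G=F(x)+\nabla F(x)(\cdot-x),\qquad u=x',\qquad y=F(x'),\qquad\tau=\gamma\|x'-x\|^2.$$

Its hypotheses follow from (2) and the Taylor estimate $\|G(x')-F(x')\|\le(K/2)\|x'-x\|^2=3s\tau$. We obtain $w$ with $\|w-x'\|\le\tau$ and

$$\langle x^*,w-x\rangle\le m_x(w-x)=f(G(w))-g(x)\le g(x')-g(x)+2\tau.$$

Replacing $w$ by $x'$ on the left costs at most $\tau\|x^*\|$. Hence

$$g(x')\ge g(x)+\langle x^*,x'-x\rangle-\gamma(2+\|x^*\|)\|x'-x\|^2\qquad\text{for all }x'\in U. \tag{3}$$

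In particular, $x^*\in\partial_pg(x)$. Combining this with Lemma 2.2 and Proposition 1.1 gives

$$\partial_Cg(x)\subset\{x^*\in X^*:x^*\le m_x\}\subset\partial_pg(x)\subset\partial_Cg(x). \tag{4}$$

The subdifferentials therefore coincide on $U$, and all their elements satisfy (3).

Take $T=8\gamma$, $c=1/(4\gamma)$, and $\lambda>0$ with $\bar x+2\lambda\mathbb B_X\subset U$. If $t\ge T$ and $\|x^*\|\le ct$, then $\gamma(2+\|x^*\|)\le t/2$. Thus (3) gives condition (a).

For (b), let $x_0\in U\cap\operatorname{dom}g$. For every small $\varepsilon>0$, the ball $x_0+2\varepsilon\mathbb B_X$ lies in $U$, and $g\ge g(x_0)-1$ on it. Theorem 1.2 gives $x\in\operatorname{dom}g$ with $\|x-x_0\|\le\varepsilon$ and $g\ge g(x)-\|\cdot-x\|/\varepsilon$ near $x$. By Proposition 1.1 and Lemma 2.2,

$$m_x(h)\ge g^\uparrow(x;h)\ge-\|h\|/\varepsilon\qquad\text{for all }h\in X.$$

So the convex set $\operatorname{epi}m_x$, which contains $(0,0)$, misses the open convex cone $C=\{(h,r):r<-\|h\|/\varepsilon\}$. By the separation theorem, some continuous linear functional $(h,r)\mapsto\beta r-\langle x^*,h\rangle$ is nonnegative on $\operatorname{epi}m_x$ and negative on $C$. Since $(0,-1)\in C$, we have $\beta>0$. Then $x^*/\beta\le m_x$, and (4) shows that $\partial_pg(x)\ne\emptyset$. $\square$

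The monotonicity form of the property (compare [4, Corollary 2.5]) follows at once.

**2.4. Corollary.** *Under (H), there are $c,T>0$ and a neighborhood $U$ of $\bar x$ such that*

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-t\|x_1-x_2\|^2$$

*whenever $t\ge T$, $x_i\in U$, $x_i^*\in\partial_C(f\circ F)(x_i)$ and $\|x_i^*\|\le ct$ for $i=1,2$. The same therefore holds for every subdifferential contained in $\partial_C$.*

*Proof.* With $U$, $c$ and $T$ as above, add the inequalities (3) for $(x,x^*,x')=(x_1,x_1^*,x_2)$ and $(x_2,x_2^*,x_1)$. $\square$
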